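\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Competitive Ratio for Total Flow Time in a\\ Proportionate Flexible Flow Shop of Batching Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online scheduling of a proportionate flexible flow shop of batching machines (PFFB) with any number of stages and at least $m$ machines per stage. Hertrich et al.\ gave a 2-competitive algorithm for total flow time, showed that it is optimal for $m=1$, and asked whether parallel machines allow a better ratio. We prove that the best deterministic competitive ratio, in the worst case over processing times and batch capacities, is exactly
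\[
1+\max_{k\in\{1,2,\dots\}}\frac{2k}{2m+k(k-1)}\;=\;1+\frac1{\sqrt{2m}}+O\Bigl(\frac1m\Bigr).
\]
It is attained by a simple rule that each stage applies on its own. For total flow time and total completion time, the best ratio is $1+\Theta(1/\sqrt m)$ with or without randomization. For total weighted flow time, the best deterministic ratio is exactly $\frac32+\frac1{2m}$. For maximum flow time and $m\ge2$, we achieve the ratio $\varphi+\frac1{\varphi m}<2$, which tends to the known lower bound $\varphi=\frac{1+\sqrt5}2$.
\end{abstract}

\section{Introduction}

A machine that processes several jobs at once forces a choice whenever too few jobs are waiting to fill it. If it stays idle, those jobs are delayed. If it starts, its spare capacity is lost to jobs that arrive a moment later. \citet{H22} studied this choice for production lines that make drugs for individual patients, where the average waiting time of a patient is of particular interest. They showed that never waiting is 2-competitive for this objective and that no deterministic algorithm does better. Their lower bound uses a single machine, whereas industrial lines have several machines per step. They asked what can be achieved in that case. We answer this question for every number of machines and stages.

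In a \emph{proportionate flexible flow shop of batching machines} (PFFB), jobs $J_1,\dots,J_n$ with release dates $0\le r_1\le\dots\le r_n$ visit stages $S_1,\dots,S_s$ in this order. Stage $S_i$ has $m_i$ identical machines. Each of them processes a \emph{batch} of at most $b_i$ jobs in time $p_i>0$, whatever the size of the batch. A running batch cannot be interrupted or enlarged. A batch is \emph{full} if it has $b_i$ jobs and \emph{partial} otherwise. A job \emph{arrives} at $S_1$ at its release date, and at each later stage when it completes the previous one. We write
\[
P=\sum_{i=1}^s p_i,\qquad m=\min_i m_i,\qquad x^+=\max\{x,0\},\qquad \varphi=\frac{1+\sqrt5}{2}.
\]

Let $C_j$ be the time at which $J_j$ completes $S_s$, and let $F_j=C_j-r_j$ be its flow time. We consider the problems
\[
FFs\mid r_j,\ p_{ij}=p_i,\ p\text{-batch},\ b_i\mid f,
\]
where $f$ is the total flow time $\sum F_j$, the total completion time $\sum C_j$, one of their versions with weights $w_j\ge0$, or the maximum flow time $F_{\max}$.

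An online algorithm knows the shop in advance and learns of a job and its weight at the release date. It is \emph{$\alpha$-competitive} if, on every instance, its cost is at most $\alpha$ times the offline optimum. For a randomized algorithm we take the expected cost on each fixed instance.

Our main result is expressed by the unique positive solution $u=u_m$ of
\begin{equation}\label{eq:u}
mu=\sum_{k\ge0}(1-ku)^+ .
\end{equation}
The right-hand side is the maximum of $k-uk(k-1)/2$ over all integers $k\ge1$. Hence
\begin{equation}\label{eq:formula}
u_m=\max_{k\ge1}\frac{2k}{2m+k(k-1)},\qquad\text{and}\qquad
\frac1{\sqrt{2m}}\le u_m\le\frac1{\sqrt{2m}-1/2}.
\end{equation}
The lower estimate follows from $k=\lceil\sqrt{2m}\,\rceil$ and the upper one from $2m/k+k\ge2\sqrt{2m}$. Note that $u_m$ decreases with $m$ and that $1/m\le u_m\le1$. For $m=1,\dots,6$, the values of $1+u_m$ are $2,\frac53,\frac32,\frac{10}7,\frac{11}8,\frac43$.

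Our \emph{Stagger algorithm} starts a full batch whenever it can. It starts a partial batch on an idle machine of $S_i$ as soon as, for every $k$, the $k$-th youngest batch still running at $S_i$ has been running for at least $ku_{m_i}p_i$ time units.

\begin{example}
Take one stage with $m_1=3$, $b_1=10$ and $p_1=6$, so that $u_3p_1=3$. One job is released at each of the times $0$, $1$ and $2$, and 27 jobs are released at time $3$. Starting all jobs at time $3$ gives a total flow time of $186$. An algorithm that never waits blocks all three machines with single jobs and has total flow time $285$. The Stagger algorithm starts $J_1$ at time $0$ and then holds back $J_2$ and $J_3$. It starts two full batches at time $3$ and the remaining nine jobs at time $9$, for a total flow time of $237$.
\end{example}

\subsection{Our Results}

Table~\ref{tab} lists our bounds. They hold for every number of stages. The lower bounds refer to the worst case over processing times and batch capacities; those for the two unweighted sums use large capacities.

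\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
objective & previous upper bound & lower bound & upper bound & Theorems\\
\midrule
$\sum F_j$ & $2$ & $1+u_m$ & $1+u_m$ & \ref{thm:lb}, \ref{thm:main}\\[2pt]
$\sum C_j$ & $2$; $\varphi$ if $s\le2$ & $1+u_m/8$ & $1+u_m$ & \ref{thm:rand}, \ref{thm:main}\\[2pt]
$\sum w_jF_j$ & -- & $\frac32+\frac1{2m}$ & $\frac32+\frac1{2m}$ & \ref{thm:wlb}, \ref{thm:clock}\\[2pt]
$F_{\max}$, $m\ge2$ & $2$; $\varphi$ if $s=1$ & $\varphi$ & $\varphi+\frac1{\varphi m}$ & \ref{thm:max}\\
\bottomrule
\end{tabular}
\caption{Deterministic competitive ratios with at least $m$ machines per stage. The entries $\varphi$ for $F_{\max}$ are due to \citet{J14}, and the other previous bounds to \citet{H22}. The lower bound $1+u_m/8$ also holds for randomized algorithms, for both $\sum C_j$ and $\sum F_j$.}\label{tab}
\end{table}

The main result is that the Stagger algorithm is an optimal deterministic online algorithm for total flow time, for every $m$ and $s$. Its ratio tends to $1$ as $m$ grows. For $m\ge3$ it also beats the golden ratio for total completion time, which is impossible for $m=1$. Since it runs in polynomial time, it is an offline $(1+u_m)$-approximation for both objectives as well.

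The difficulty is that delays spread. In a fully loaded stage, one late job can delay a job in every later round, and these jobs can delay others at later stages. A bound on the average delay at one stage therefore does not suffice. We bound the start time of each job by a monotone function of the arrival times of nearby jobs. Bounds of this form can be passed through the stages without loss, and ours has average delay at most $u_{m_i}p_i$ at stage $S_i$.

We also address two further questions of \citet{H22}. They asked whether serving the heaviest jobs first is competitive for weighted objectives. We show that it is, and that combining it with evenly spaced start times is optimal among deterministic algorithms for total weighted flow time. They also left a gap between $\varphi$ and $2$ for maximum flow time. We narrow this gap for every $m\ge2$ and close it in the limit $m\to\infty$.

\subsection{Overview of this Paper}

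Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:lb} contains the lower bounds for the competitive ratio, and Section~\ref{sec:c} prepares the comparison with the offline optimum. The Stagger algorithm is analyzed in Section~\ref{sec:stagger}. Sections~\ref{sec:clock} and~\ref{sec:max} treat weights and maximum flow time. Section~\ref{sec:conc} lists open problems.

\section{Literature}\label{sec:lit}

The closest work is that of \citet{H22}. Their Never-Wait algorithm starts a batch whenever a machine is idle and a job is waiting. It is 2-competitive for makespan, $\sum C_j$, $F_{\max}$ and $\sum F_j$, and they show that it is no better for any number of machines. For two stages they obtain the ratio $\varphi$ for makespan and $\sum C_j$. For $m=1$ they prove the lower bounds $\varphi$ for $\sum C_j$ and $2$ for $\sum F_j$. With weights, they obtain the ratio $2$ only against schedules that keep the jobs in release order. We use their structural results, which build on the offline study by \citet{H20}.

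For one stage with parallel machines, the best deterministic ratio is $\varphi$ for makespan \citep{Z03} and for maximum flow time \citep{J14}, regardless of the number of machines. \citet{C11} give a 2-competitive algorithm for total weighted completion time on one stage, even with precedence constraints. More recently, \citet{C26} studied total flow time on a single batching machine as a model of inference serving. They obtain the tight deterministic ratio $2$ and a randomized lower bound of $11/9$, and they show that finite lookahead cannot bring the ratio close to $1$ when the capacity is bounded. We know of no earlier ratio below $2$ for total flow time on parallel machines of arbitrary bounded capacity, even for one stage.

For unbounded capacity, ratios that improve with the number of machines are known \citep{Z03,C11,L11}. The idea of spreading out start times comes from that setting. There, one batch clears the whole queue, so unused capacity does no lasting harm. Periodic start times, which we use in Section~\ref{sec:clock}, appear in the $t$-Switch algorithm of \citet{H22}. Holding a partial batch until its oldest job reaches a fixed age, as in Section~\ref{sec:max}, is the usual device for maximum flow time on one stage. Our way of composing delay bounds is in the spirit of network calculus \citep{LT01}; in particular, Lemma~\ref{lem:once} is a form of its ``pay bursts only once'' principle.

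\section{Lower Bounds for the Competitive Ratio}\label{sec:lb}

The theorems of this section hold for all $m\ge1$ and $s\ge1$, for PFFBs with $s$ stages of $m$ machines each. The constructions use one stage with processing time $1$ and capacity $b$, and the number $n$ of jobs is bounded in advance. To obtain $s$ stages, append stages with processing time $\eta$. Our lower estimates for the algorithm remain valid, and each job in our comparison schedules is delayed by at most $sn\eta$, which is negligible for small $\eta$.

Each construction ends with a large group of jobs that finds some machines busy.

\begin{lemma}\label{lem:burst}
Suppose that $mb-d$ jobs are released at time $t$, where $d\ge0$, and that the batches started before $t$ have total remaining processing time $R$ at time $t$. Then these jobs wait for at least $bR-d$ time units in total.
\end{lemma}
\begin{proof}
Let $R_k\le1$ be the remaining time on machine $k$, and let $n_k\le b$ of the new jobs belong to the next batch on this machine. These wait at least $R_k$ each, and all other new jobs wait at least $1$ each. The total is at least
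\[
\sum_k n_kR_k+\sum_k(b-n_k)-d\ \ge\ bR-d.\qedhere
\]
\end{proof}

Write $u=u_m$ and $K=\lceil1/u\rceil\le m$. The positive terms in \eqref{eq:u} are those with $k<K$, so $u=2K/(2m+K(K-1))$. Our first adversary repeats the one-machine argument of \citet{H22} $K$ times, with rapidly growing groups of jobs.

\begin{theorem}\label{thm:lb}
No deterministic online algorithm for total flow time has a competitive ratio less than $1+u_m$.
\end{theorem}
\begin{proof}
Let $M$ be a large integer, $b=M^{K+1}$ and $t_1=0$. For $k=1,\dots,K$, the adversary releases jobs at time $t_k$ so that their total number becomes $M^k$. If the algorithm starts no batch in $[t_k,t_k+u]$, the instance ends. Otherwise, let $a_k$ be the first start time in this interval and put $t_{k+1}=a_k+1/M$. If all $K$ rounds are completed, the adversary raises the number of jobs to $mb$ at time $t_{K+1}$. All release dates are at most $2K$.

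\textbf{Case 1:} The instance ends in round $k$. The algorithm pays at least $(M^k-M^{k-1})(1+u)$. A single batch at time $t_k$ costs at most $M^k+2KM^{k-1}$.

\textbf{Case 2:} All rounds are completed. At time $t_{K+1}$, the batch started at $a_k$ has remaining time at least $1-(K-k)u-K/M$. By \eqref{eq:u}, these times sum to at least $mu-K^2/M$. By Lemma~\ref{lem:burst}, the algorithm pays at least $mb+b(mu-K^2/M)-b/M$. Starting all jobs at time $t_{K+1}$ costs at most $mb+2Kb/M$.

In both cases the ratio is at least $1+u-o(1)$ as $M\to\infty$.
\end{proof}

With fixed release dates, we lose only a constant factor in the excess over $1$.

\begin{theorem}\label{thm:rand}
No randomized online algorithm for total completion time or total flow time has a competitive ratio less than $1+u_m/8$.
\end{theorem}
\begin{proof}
As $\sum C_j=\sum F_j+\sum r_j$, an algorithm that is $(1+\varepsilon)$-competitive for either objective is so for $\sum C_j$. Consider such an algorithm. Let $h=K+1$, $t_g=g/h$ and $b=M^{h+1}$. Raise the number of jobs to $M^{g+1}$ at time $t_g$ for $g=0,\dots,K$, and to $mb$ at time $1$. Let $\pi_g$ be the probability that no batch starts in $[t_g,t_{g+1})$.

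This probability is unchanged if we omit all jobs released after $t_g$. On the shortened instance, the optimum is at most $M^{g+1}(1+t_g)$, and the expected cost of the algorithm is at least $(M^{g+1}-M^g)(1+t_g+\pi_g/h)$. Hence $\pi_g\le2\varepsilon h+o(1)$ as $M\to\infty$.

A batch started in $[t_g,t_{g+1})$ has remaining time at least $t_g$ at time $1$, and $\sum_{g=0}^Kt_g=K/2$. By Lemma~\ref{lem:burst}, the expected cost on the whole instance is at least $b\,(2m+(1-2\varepsilon h)K/2-o(1))$. The optimum is at most $2mb$. Thus $(1-2\varepsilon h)K\le4\varepsilon m$, and $K\le m$ gives
\[
\varepsilon\ge\frac{K}{4m+2K(K+1)}\ge\frac{K}{4\,(2m+K(K-1))}=\frac u8.\qedhere
\]
\end{proof}

With weights, the adversary can keep the machines busy with jobs of negligible importance.

\begin{theorem}\label{thm:wlb}
No deterministic online algorithm for total weighted flow time has a competitive ratio less than $\frac32+\frac1{2m}$, even if all batch capacities are $1$.
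\end{theorem}
\begin{proof}
Fix $\varepsilon>0$ and a large integer $T$. Release $m$ jobs of weight $1$ at each of the times $0,\dots,T-1$. Let $a_1\le\dots\le a_{mT}$ be the start times chosen by the algorithm on this instance. Let $R_\ell$ be the total remaining time, at time $a_\ell$, of the jobs started by then.

\textbf{Case 1:} $R_\ell>\frac{m+1}2-\varepsilon$ for some $\ell$. Add $m$ jobs of weight $W$ at time $a_\ell+\varepsilon/m$. By Lemma~\ref{lem:burst}, the algorithm pays at least $W(m+\frac{m+1}2-2\varepsilon)$. The optimum is $Wm+O(1)$ as $W\to\infty$. The quotient tends to $\frac32+\frac1{2m}-\frac{2\varepsilon}m$.

\textbf{Case 2:} There is no such $\ell$. For $\ell\ge m$ we have $R_\ell\ge\sum_{k=0}^{m-1}(1-a_\ell+a_{\ell-k})$, and so
\[
\sum_{k=1}^{m-1}(a_\ell-a_{\ell-k})\ge\frac{m-1}2+\varepsilon .
\]
This forces $m\ge2$. Summed over $\ell=m,\dots,L$, the left-hand sides telescope to at most $a_L\,m(m-1)/2$. Hence $a_L\ge(1+\frac{2\varepsilon}{m-1})\frac{L-m+1}m$. Since $r_L\le L/m$, the algorithm pays $\Omega(T^2)$, while the optimum is $mT$.
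\end{proof}

\section{Lower Bounds for the Completion Times}\label{sec:c}

Put $c^*_{0j}=r_j$ and $c^*_{ij}=\max\{c^*_{(i-1)j},\,c^*_{i(j-m_ib_i)}\}+p_i$, where entries with a nonpositive job index are $-\infty$. We use the following known result.

\begin{theorem}[{\citealp[Sections 4 and 5]{H22}}]\label{thm:known}
For each of the objectives $\sum C_j$, $\sum F_j$ and $F_{\max}$, some optimal schedule starts the jobs in index order at every stage. Every feasible schedule with this order satisfies $C_j\ge c^*_{sj}$ for all $j$.
\end{theorem}

A \emph{timetable} is a nondecreasing real sequence $v=(v_1,\dots,v_n)$. We extend it by $v_j=-\infty$ for $j\le0$ and $v_j=+\infty$ for $j>n$. It is \emph{$(B,p)$-spaced} if $v_{j+B}\ge v_j+p$ for all integers $j$. It is \emph{admissible} if it is $(m_ib_i,p_i)$-spaced for every stage $S_i$.

\begin{lemma}\label{lem:vstar}
The sequence $v^*_j=c^*_{sj}-P$ is an admissible timetable with $v^*_j\ge r_j$.
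\end{lemma}
\begin{proof}
Unrolling the recursion gives
\[
v^*_j=\max\Bigl\{r_{j-\sum_ik_im_ib_i}+\sum_ik_ip_i\ \Bigm|\ k_1,\dots,k_s\in\mathbb Z_{\ge0}\Bigr\}.
\]
This is nondecreasing in $j$ and at least $r_j$. Increasing $k_i$ by one shows that $v^*_{j+m_ib_i}\ge v^*_j+p_i$.
\end{proof}

The next observation allows us to pass from one stage to the next.

\begin{lemma}\label{lem:preserve}
Let $v$ be a timetable. Suppose that real numbers $v'_1,\dots,v'_n$ are given by one formula, the same for every $j$, which takes maxima and minima of terms $v_{j+d}+c$ with constants $c$ and $d$. Then $v'$ is a timetable, and it is $(B,p)$-spaced whenever $v$ is.
\end{lemma}
\begin{proof}
If $v$ is $(B,p)$-spaced, replacing $j$ by $j+B$ raises every term by at least $p$. The same then holds for their maxima and minima. The case $(B,p)=(1,0)$ shows that $v'$ is nondecreasing.
\end{proof}

\section{The Stagger Algorithm}\label{sec:stagger}

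Until Section~\ref{sec:all} we consider a single stage. We write $m$, $b$ and $p$ for its own parameters and put $u=u_m$. The start times of its batches are $a_1\le a_2\le\cdots$, with $a_\ell=-\infty$ for $\ell\le0$.

\begin{definition}
The \emph{Stagger algorithm} uses the machines of each stage in cyclic order. It starts batch $\ell$ at the earliest time $t\ge\max\{a_{\ell-1},a_{\ell-m}+p\}$ at which either at least $b$ jobs are waiting, or at least one job is waiting and
\begin{equation}\label{eq:rule}
t\ge a_{\ell-k}+\min\{ku,1\}\,p\qquad\text{for }k=1,\dots,m.
\end{equation}
The batch takes as many waiting jobs as fit, in index order.
\end{definition}

For $m=1$ this is the Never-Wait algorithm. In general, condition \eqref{eq:rule} ensures that, just after a partial batch starts, the remaining times of the machines are at most $p,(1-u)^+p,(1-2u)^+p,\dots$. This is the state that the adversary of Theorem~\ref{thm:lb} can force in any case. Note that jobs start in index order at every stage.

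\subsection{A bound for the start time of each job}

For a timetable $v$, define
\begin{align*}
L_j&=\max_{1\le h\le m}\bigl\{v_{j-(h-1)b}+(1-(m-h)u)\,p\bigr\},\\
E_j&=\max_{1\le h\le m}\bigl\{v_{j-(h-1)b}+\min\{hu,1\}\,p\bigr\},\\
\Psi(v)_j&=\min\bigl\{E_j,\ \max\{v_{j+b},L_j\}\bigr\}.
\end{align*}
Informally, $L_j$ accounts for machines blocked by partial batches, $v_{j+b}$ is a time by which the batch of $J_j$ can be filled, and $E_j$ is a time by which it may start even if it is partial. Since $mu\ge1$, we have $L_j\le E_j$. Moreover, $v_j\le\Psi(v)_j\le v_j+p$, and Lemma~\ref{lem:preserve} applies to $L$, $E$ and $\Psi(v)$.

\begin{lemma}\label{lem:start}
Let $v$ be an $(mb,p)$-spaced timetable. If every job $J_j$ arrives at the stage by time $v_j$, then the Stagger algorithm starts every $J_j$ by time $\Psi(v)_j$.
\end{lemma}
\begin{proof}
Scale time so that $p=1$, and fix $j$. Renumber the batches so that the last partial batch before the batch of $J_j$ has number $0$. If there is none, keep the numbering. Let $J_j$ belong to batch $N\ge1$. Batches $1,\dots,N-1$ are full, so batch $g$ contains the job with index $j-(N-g)b$ for $1\le g\le N$.

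For all integers $g$ put $x_g=v_{j-(N-g)b}$. Then $x_{g+m}\ge x_g+1$. For $1\le g\le N$ put
\[
\Lambda_g=L_{j-(N-g)b}=\max_{1\le h\le m}\{x_{g-h+1}+1-(m-h)u\}.
\]
Batch $0$, if it exists, emptied the queue and satisfied \eqref{eq:rule}. Thus $a_0\le x_1$ and
\begin{equation}\label{eq:past}
a_{-k}\le x_1-\min\{ku,1\}\qquad\text{for }0\le k\le m.
\end{equation}

We first show by induction that
\begin{equation}\label{eq:first}
a_g\le\max\{x_{g+1},\Lambda_g\}\qquad\text{for }1\le g\le N.
\end{equation}
If $x_{g+1}$ is finite, enough jobs to fill batch $g$ have arrived by then. Hence, in any case,
\[
a_g\le\max\{x_{g+1},\,a_{g-1},\,a_{g-m}+1\}.
\]
The term $a_{g-1}$ obeys the bound in \eqref{eq:first}, by induction and monotonicity or because $a_0\le x_1$. If $g>m$, so does $a_{g-m}+1$, by induction and because $x$ and $\Lambda$ grow by at least $1$ over $m$ steps. If $g\le m$, then \eqref{eq:past} gives
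\[
a_{g-m}+1\le\max\{x_1,\ x_1+1-(m-g)u\}\le\max\{x_{g+1},\Lambda_g\}.
\]
This proves \eqref{eq:first}. In particular, $a_N\le\max\{v_{j+b},L_j\}$.

It remains to show that $a_N\le E_j=\max_{1\le h\le m}\{x_{N-h+1}+\min\{hu,1\}\}$. Job $J_j$ has arrived by time $E_j$, and \eqref{eq:rule} implies $t\ge\max\{a_{\ell-1},a_{\ell-m}+1\}$. So it suffices to prove
\[
a_{N-k}+\min\{ku,1\}\le E_j\qquad\text{for }1\le k\le m.
\]
If $k\ge N$, then by \eqref{eq:past} the left-hand side is at most $x_1+\min\{Nu,1\}\le E_j$. If $k<N$, we apply \eqref{eq:first} to batch $N-k$. Its first term contributes $x_{N-k+1}+\min\{ku,1\}\le E_j$. Its second term contributes
\[
y=x_{N-k-h+1}+1-(m-h)u+\min\{ku,1\}
\]
for some $1\le h\le m$.

\textbf{Case 1:} $k+h\le m$. Then $y\le x_{N-(k+h)+1}+1-(m-k-h)u\le L_j\le E_j$.

\textbf{Case 2:} $k+h>m$. Put $h'=k+h-m$, so that $1\le h'\le m$. Since $x_{N-k-h+1}+1\le x_{N-h'+1}$, we get $y\le x_{N-h'+1}+\min\{h'u,1\}\le E_j$.
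\end{proof}

\subsection{The average delay}

A single job can have $\Psi(v)_j-v_j=p$. The next lemma shows that the average is at most $up$. This is where equation \eqref{eq:u} enters.

\begin{lemma}\label{lem:avg}
Every $(mb,p)$-spaced timetable $v$ satisfies $\sum_{j=1}^n(\Psi(v)_j-v_j)\le nup$.
\end{lemma}
\begin{proof}
The map $\Psi$ acts separately on each residue class of indices modulo $b$. We may therefore assume $b=1$ and, after scaling, $p=1$. Write $d_j=\Psi(v)_j$ and
\[
D(t)=|\{j\mid v_j\le t<d_j\}|.
\]
We prove $\int D\le nu$ by induction on $n$, the case $n=0$ being trivial.

Deleting $v_i,\dots,v_n$ does not decrease $d_1,\dots,d_{i-1}$. So the induction hypothesis gives $\int_{-\infty}^{v_i}D\le(i-1)u$ for every $i\in\{1,\dots,n\}$. It suffices to find one index $i$ with
\begin{equation}\label{eq:goal}
\int_{v_i}^\infty D\le(n-i+1)u .
\end{equation}
The function $D$ vanishes from time $d_n$ on, and there is an index $e$ with
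\begin{equation}\label{eq:e}
d_n=E_n=v_e+\min\{(n-e+1)u,1\}.
\end{equation}
If $D\le1$ on $[v_e,\infty)$, then $i=e$ satisfies \eqref{eq:goal}. Assume from now on that $D(t)\ge2$ for some $t\ge v_e$.

\textbf{Step 1: Times with $D\ge2$.} Call an index $i$ \emph{recent at $t$} if $t-1<v_i\le t$. In that case put
\[
h(i,t)=|\{j\ge i\mid v_j\le t\}|,\qquad \sigma(i,t)=v_i+1-(m-h(i,t))u .
\]
As $v$ is $(m,1)$-spaced, $h(i,t)\le m$, and so $\sigma(i,t)\le v_i+1$. We claim that, whenever $D(t)\ge2$, some index $i$ that is recent at $t$ satisfies
\begin{equation}\label{eq:witness}
\sigma(i,t)>t+(D(t)-1)u .
\end{equation}
Since $d$ is nondecreasing, $D(t)$ counts the last $D(t)$ indices whose entries are at most $t$. Let $j$ be the first of them. Then $v_{j+1}\le t<d_j$, which implies $L_j>t$. Thus $v_i+1-(m-h)u>t$ for some $1\le h\le m$ and $i=j-h+1$. This index is recent at $t$ and has $h(i,t)=h+D(t)-1$, which proves \eqref{eq:witness}.

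\textbf{Step 2: The choice of $i$.} Consider all pairs $(i,t)$ such that $t\ge v_e$, the index $i$ is recent at $t$, and $\sigma(i,t)>t+u$. By Step~1 there is such a pair, and $\sigma(i,t)$ takes only finitely many values. Fix a pair that maximizes it, and write $\sigma=\sigma(i,t)$ and $h=h(i,t)$. Put
\[
X(t')=|\{k\in\mathbb Z_{\ge1}\mid t'+ku<\sigma\}|.
\]
We claim that
\begin{equation}\label{eq:X}
(D(t')-1)^+\le
\begin{cases}
X(t')&\text{if }t'\ge v_e,\\
X(t')-1&\text{if }t'<v_e.
\end{cases}
\end{equation}
The first line follows from \eqref{eq:witness} and the maximality of $\sigma$.

Now let $t'<v_e$. Then $t'+u<t+u<\sigma$, so $X(t')\ge1$. This settles the case $D(t')\le1$. Otherwise, let $i'$ satisfy \eqref{eq:witness} at time $t'$. It is enough to show $\sigma(i',t')\le\sigma-u$, because then $t'+D(t')u<\sigma$.

If $i'$ is not recent at $t$, then $\sigma(i',t')\le v_{i'}+1\le t<\sigma-u$. If $i'$ is recent at $t$, then $e$ is counted in $h(i',t)$ but not in $h(i',t')$, so $\sigma(i',t')\le\sigma(i',t)-u$. Moreover, $\sigma(i',t)\le\sigma$: either $\sigma(i',t)\le t+u<\sigma$, or $(i',t)$ is one of the pairs over which we maximized. This proves \eqref{eq:X}.

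\textbf{Step 3: Integration.} By \eqref{eq:X}, and since $d_n\le v_e+1$ by \eqref{eq:e},
\begin{align*}
\int_{v_i}^\infty D
&\le(d_n-v_i)+\int_{v_i}^\infty X-(v_e-v_i)^+
\ \le\ 1+\sum_{k\ge1}(\sigma-v_i-ku)^+\\
&=1+\sum_{k>m-h}(1-ku)^+
\ \stackrel{\eqref{eq:u}}{=}\ mu-\sum_{k=1}^{m-h}(1-ku)^+ .
\end{align*}
Each term of the last sum is at least $1-(m-h)u=\sigma-v_i\ge\sigma-t>u$. Hence the integral is at most $hu\le(n-i+1)u$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Arbitrarily many stages}\label{sec:all}

We return to the whole shop, with $m=\min_im_i$.

\begin{theorem}\label{thm:main}
In every PFFB, the Stagger algorithm satisfies
\[
\sum_{j=1}^nC_j\le\sum_{j=1}^nc^*_{sj}+n\sum_{i=1}^su_{m_i}p_i
\qquad\text{and}\qquad C_j\le c^*_{sj}+P\quad\text{for all }j.
\]
In particular, it is $(1+u_m)$-competitive for total flow time and total completion time.
\end{theorem}
\begin{proof}
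Let $\Psi_i$ be the map $\Psi$ of stage $S_i$. Put $v^{(0)}=v^*$ and $v^{(i)}=\Psi_i(v^{(i-1)})+p_i$. By Lemmas~\ref{lem:vstar} and~\ref{lem:preserve}, all these timetables are admissible. By Lemma~\ref{lem:start} and induction on $i$, job $J_j$ completes $S_i$ by time $v^{(i)}_j$. Lemma~\ref{lem:avg} gives
\[
\sum_jv^{(i)}_j\le\sum_jv^{(i-1)}_j+np_i+nu_{m_i}p_i,
\]
and we also have $v^{(i)}_j\le v^{(i-1)}_j+2p_i$. Summing over the stages proves both inequalities.

By Theorem~\ref{thm:known}, the algorithm exceeds the optimum of either objective by at most $u_mnP$. Both optima are at least $nP$.
\end{proof}

The second inequality is the one that \citet{H22} prove for Never-Wait. So the Stagger algorithm keeps the ratio $2$ for makespan and maximum flow time. Combining Theorems~\ref{thm:lb}, \ref{thm:rand} and~\ref{thm:main} with \eqref{eq:formula} yields our main result.

\begin{corollary}
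Fix $m\ge1$ and $s\ge1$, and consider all PFFBs with $s$ stages and at least $m$ machines per stage. The best deterministic competitive ratio for total flow time is exactly $1+u_m$. For total flow time and total completion time, the best deterministic and randomized ratios are all $1+\Theta(1/\sqrt m)$, with constants independent of $s$.
\end{corollary}

\section{Optimal Online Algorithm for Weighted Flow Time}\label{sec:clock}

The proof of Theorem~\ref{thm:wlb} shows that, with weights, even full batches should not all start together.

\begin{definition}
At stage $S_i$, the \emph{Clock algorithm} starts one batch at every integer multiple of $p_i/m_i$ at which a job is waiting. The batch takes as many waiting jobs as fit, heaviest first, with ties broken by index.
\end{definition}

This is feasible if the machines are used in cyclic order. For a timetable $v$, define
\[
\Gamma_{b,q}(v)_j=\max_{k\ge0}\{v_{j-kb}+(k+1)q\}.
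\]
Lemma~\ref{lem:preserve} applies to this map. In the next two lemmas, $m$, $b$ and $p$ again refer to a single stage.

\begin{lemma}\label{lem:gamma}
If $v$ is $(mb,mq)$-spaced, then $\Gamma_{b,q}(v)_j-v_j$ is at most $mq$ for every $j$, and at most $(m+1)q/2$ on average over $j$.
\end{lemma}
\begin{proof}
Passing to residue classes, assume $b=1$. The sequence $G=\Gamma_{1,q}(v)$ satisfies $G_j=\max\{G_{j-1},v_j\}+q$. Split the indices into runs, beginning a new run at each $j$ with $v_j\ge G_{j-1}$. Within a run that begins at $j$, we have $G_{j+k}=v_j+(k+1)q\le v_{j+k}+(k+1)q$. Since $v_{j+m}\ge v_j+mq$, the run has at most $m$ elements. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:clock}
Let $H$ be the set of jobs whose weight is at least some given threshold, and let $v$ be a timetable of length $|H|$. Suppose that, for every $j$, the $j$-th arrival of a job of $H$ at the stage occurs by time $v_j$. Then the Clock algorithm makes the $j$-th start of a job of $H$ by time $\Gamma_{b,p/m}(v)_j$.
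\end{lemma}
\begin{proof}
Let $q=p/m$, and let $t$ be the time of this start. Choose the smallest $k\ge0$ such that fewer than $b$ jobs of $H$ start at time $t'=t-(k+1)q$. Every job of $H$ that has arrived by $t'$ has started by $t'$. Fewer than $j$ jobs of $H$ start before $t$, and $kb$ of them start after $t'$. So fewer than $j-kb$ jobs of $H$ have arrived by $t'$. Hence $t'<v_{j-kb}$, that is, $t<v_{j-kb}+(k+1)q$.
\end{proof}

\begin{theorem}\label{thm:clock}
In every PFFB with at least $m$ machines per stage, the Clock algorithm is $(\frac32+\frac1{2m})$-competitive for total weighted flow time and total weighted completion time.
\end{theorem}
\begin{proof}
We use the standard decomposition by weight thresholds. For $\omega>0$ let $H_\omega=\{J_j\mid w_j\ge\omega\}$. Form the timetable $v^*$ for the instance that consists of $H_\omega$ alone. Repeat the proof of Theorem~\ref{thm:main} for the sorted completion times of these jobs, with Lemmas~\ref{lem:clock} and~\ref{lem:gamma} in place of Lemmas~\ref{lem:start} and~\ref{lem:avg}. It shows that their total flow time exceeds the optimum of that instance by at most $\frac{m+1}{2m}|H_\omega|P$. This optimum is at least $|H_\omega|P$.

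Let $F'_j$ be the flow times in any feasible schedule of all jobs. Its restriction to $H_\omega$ is feasible, so
\[
\sum_{J_j\in H_\omega}F_j\le\Bigl(1+\frac{m+1}{2m}\Bigr)\sum_{J_j\in H_\omega}F'_j .
\]
Integrating over $\omega>0$ proves the claim for $\sum w_jF_j$. Adding $\sum w_jr_j\ge0$ proves it for $\sum w_jC_j$.
\end{proof}

By Theorem~\ref{thm:wlb}, no deterministic algorithm has a better ratio for total weighted flow time.

\begin{remark}
\citet{H22} asked specifically about Never-Wait with priority to the heaviest jobs. This rule is 2-competitive for both weighted objectives. To see this, take $H$ and $v$ as in Lemma~\ref{lem:clock}, with $v$ being $(mb,p)$-spaced. Suppose that $j$ is the first index for which the $j$-th start of a job of $H$ occurs at a time $t>v_j+p$. A job of $H$ is waiting throughout $[t-p,t)$, so every machine starts $b$ jobs of $H$ in this interval. Then $j>mb$, and the $(j-mb)$-th start occurs no earlier than $t-p>v_j\ge v_{j-mb}+p$. This contradicts the choice of $j$. So each stage $S_i$ adds at most $p_i$ to the delay, and the proof of Theorem~\ref{thm:clock} gives the ratio $2$.
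\end{remark}

\section{Approaching the Golden Ratio for Maximum Flow Time}\label{sec:max}

In this section all weights are equal and $m=\min_im_i\ge2$. The Clock algorithm then keeps the jobs in index order. It can lose $p_i$ at a single stage $S_i$, but such losses cannot occur at all stages together.

\begin{lemma}\label{lem:once}
Let $0<q_i\le p_i/m_i$ and $\Gamma_i=\Gamma_{b_i,q_i}$ for all $i$. Every admissible timetable $v$ satisfies
\[
(\Gamma_s\circ\dots\circ\Gamma_1)(v)_j\le v_j+\sum_iq_i+\max_im_iq_i .
\]
\end{lemma}
\begin{proof}
The left-hand side equals $v_{j-N}+\sum_i(k_i+1)q_i$ for some integers $k_i\ge0$, where $N=\sum_ik_ib_i$. Let stage $S_e$ maximize $q_e/b_e$, and put $k=\lfloor N/(m_eb_e)\rfloor$. Then $\sum_ik_iq_i\le Nq_e/b_e\le(k+1)m_eq_e$. Admissibility gives $v_{j-N}+km_eq_e\le v_j$.
\end{proof}

Thus only a stage that accounts for a large part of $P$ needs special treatment. Let $S_\kappa$ be a stage with the largest processing time, and put
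\[
\gamma=\frac{1+1/m}{\varphi}<1,\qquad A=\sum_{i<\kappa}p_i,\qquad Q=P-p_\kappa,\qquad\delta=\gamma P-Q .
\]
Call $S_\kappa$ \emph{dominant} if $p_\kappa>(\gamma-1/m)P$. From $\gamma^2+\gamma-1=(\gamma-1/\varphi)(\gamma+\varphi)$ we obtain
\begin{equation}\label{eq:g1}
\gamma^2+\gamma-1=\frac{1+\gamma/\varphi}m\ge\frac{\gamma+1/2}m .
\end{equation}
If $S_\kappa$ is dominant, then $\delta=p_\kappa-(1-\gamma)P>(2\gamma-1-1/m)P$, and \eqref{eq:g1} yields
\begin{equation}\label{eq:g2}
(1+\gamma)\delta>\Bigl(2(\gamma^2+\gamma-1)+1-\gamma-\frac{1+\gamma}m\Bigr)P\ge\Bigl(1-\gamma+\frac\gamma m\Bigr)P .
\end{equation}
In particular, $0<\delta<p_\kappa$ in this case. Put $q_i=p_i/m_i$ for all $i$, except that $q_\kappa=\delta/m_\kappa$ if $S_\kappa$ is dominant.

\begin{definition}
The \emph{Deadline algorithm} follows the Clock algorithm at every stage, except at $S_\kappa$ if that stage is dominant. There it uses the machines in cyclic order and proceeds as follows. Let $J_f$ be the first job not contained in batches $1,\dots,\ell-1$. Let $\rho_\ell$ be the earliest time $t$ at which either $J_f,\dots,J_{f+b_\kappa-1}$ have all arrived, or $J_f$ has arrived and $t\ge r_f+2A+\delta$. Batch $\ell$ starts at time
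\[
a_\ell=\max\{\rho_\ell,\ a_{\ell-1}+q_\kappa,\ a_{\ell-m_\kappa}+p_\kappa\}
\]
and takes as many waiting jobs as fit, in index order.
\end{definition}

The next three lemmas assume that $S_\kappa$ is dominant. The first one solves the recursion for $a_\ell$.

\begin{lemma}\label{lem:rec}
Renumber $N$ consecutive batches at $S_\kappa$ as $1,\dots,N$. Let $x$ and $z$ be $(m_\kappa,p_\kappa)$-spaced timetables of length $N$ such that $a_0\le x_1$ and $\rho_g\le\min\{x_{g+1},z_g\}$ for $1\le g\le N$. Put $c=0$ if no batch precedes batch $1$, and $c=p_\kappa-\delta$ otherwise. Then $a_g\le\max\{z_g,\ \Gamma_{1,q_\kappa}(x)_g+c\}$ for $1\le g\le N$.
\end{lemma}
\begin{proof}
Let $G=\Gamma_{1,q_\kappa}(x)$. We prove the stronger bound $a_g\le\max\{\min\{x_{g+1},z_g\},\,G_g+c\}$ by induction, checking the three terms that define $a_g$.

For $\rho_g$ it holds by assumption. Next, $a_{g-1}+q_\kappa\le\max\{x_g,G_{g-1}+c\}+q_\kappa\le G_g+c$. If $g>m_\kappa$, the bound for $a_{g-m_\kappa}+p_\kappa$ follows by induction, because $x$, $z$ and $G$ are $(m_\kappa,p_\kappa)$-spaced. If $g\le m_\kappa$, this term is either $-\infty$ or at most
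\[
x_1-(m_\kappa-g)q_\kappa+p_\kappa=x_1+gq_\kappa+c\le G_g+c.\qedhere
\]
\end{proof}

Let $F^*$ be the optimal maximum flow time. If $F^*$ is small, we compare directly with an optimal schedule.

\begin{lemma}\label{lem:small}
If $F^*\le P+\delta$, then the Deadline algorithm satisfies $F_{\max}\le F^*+\gamma P$.
\end{lemma}
\begin{proof}
Take an optimal schedule as in Theorem~\ref{thm:known}, and let $y_{ij}$ be the start time of $J_j$ at $S_i$. By exchanging jobs between simultaneous batches, we may assume that each batch consists of consecutive jobs. The timetable $(y_{ij})_j$ is $(m_ib_i,p_i)$-spaced. By Lemmas~\ref{lem:gamma} and~\ref{lem:clock}, if the algorithm is at most $\Delta$ behind this schedule for all jobs before a stage $S_i\ne S_\kappa$, it is at most $\Delta+p_i$ behind after that stage. Hence $J_j$ arrives at $S_\kappa$ by time $\lambda_j=y_{\kappa j}+A$. Since $F^*\le P+\delta$,
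\begin{equation}\label{eq:lambda}
r_j+2A\le\lambda_j\le r_j+2A+\delta .
\end{equation}

Let $f_g$ be the index of the first job in batch $g$ of the algorithm at $S_\kappa$, and put $x_g=\lambda_{f_g}$. Suppose that $J_{f_g}$ and $J_{f_{g+1}}$ share a batch at $S_\kappa$ in the optimal schedule. Then $f_{g+1}-f_g<b_\kappa$, so batch $g$ is partial. It therefore starts no earlier than $r_{f_g}+2A+\delta\ge\lambda_{f_g}=\lambda_{f_{g+1}}$. But then it would contain $J_{f_{g+1}}$, a contradiction. So the jobs $J_{f_g}$ lie in distinct optimal batches. Among any $m_\kappa+1$ of these batches, two use the same machine. Thus $x$ is $(m_\kappa,p_\kappa)$-spaced.

By \eqref{eq:lambda}, $\rho_g\le x_g+\delta$. Also $\rho_g\le x_{g+1}$: the jobs of a full batch arrive no later than the next job, and a partial batch starts before the next job arrives. Apply Lemma~\ref{lem:rec} to all batches, with $z=x+\delta$ and $c=0$. Together with Lemma~\ref{lem:gamma}, it gives $a_g\le x_g+\delta$. So the algorithm is at most $A+\delta$ behind after $S_\kappa$, and at most $Q+\delta=\gamma P$ behind after $S_s$.
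\end{proof}

If $F^*$ is large, the following bound suffices.

\begin{lemma}\label{lem:large}
The Deadline algorithm satisfies $C_j\le c^*_{sj}+\gamma(P+\delta)$ for all $j$.
\end{lemma}
\begin{proof}
Let $v=(\Gamma_{\kappa-1}\circ\dots\circ\Gamma_1)(v^*)+A$. By Lemmas~\ref{lem:preserve}, \ref{lem:gamma} and~\ref{lem:clock}, this timetable is admissible, is at most $v^*+2A$, and bounds the arrival times at $S_\kappa$.

Fix $j$ and number the batches at $S_\kappa$ as in the proof of Lemma~\ref{lem:start}, so that $J_j$ is in the $N$-th batch after the last preceding partial batch. For $1\le g\le N$ put
\[
x_g=v_{j-(N-g)b_\kappa},\qquad z_g=v^*_{j-(N-g)b_\kappa}+2A+\delta .
\]
As in that proof, $a_0\le x_1$, and batch $g$ can be filled by time $x_{g+1}$ if $g<N$. Its first job $J_f$ has arrived by time $z_g\ge r_f+2A+\delta$. So Lemma~\ref{lem:rec} applies, and $J_j$ starts at $S_\kappa$ by time
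\[
\max\{v^*_j+2A+\delta,\ \Gamma_\kappa(v)_j+p_\kappa-\delta\}.
\]
Each $\Gamma_i$ commutes with maxima and with adding constants. We can therefore pass the two terms through the later stages separately, using Lemma~\ref{lem:gamma} for the first and Lemma~\ref{lem:once} for the second. As $p_\kappa-\delta=(1-\gamma)P$ and $\sum_iq_i\le(Q+\delta)/m=\gamma P/m$, we obtain
\[
C_j-c^*_{sj}\le\max\Bigl\{\gamma P,\ \Bigl(1-\gamma+\frac\gamma m\Bigr)P+\max\{Q,\delta\}\Bigr\}.
\]
By \eqref{eq:g2}, the term with $Q$ is at most $(1+\gamma)\delta+Q=\gamma(P+\delta)$. By \eqref{eq:g1}, we have $1-\gamma+\gamma/m\le\gamma^2$. So the term with $\delta$ is at most $\gamma^2P+\delta$, which is at most $\gamma(P+\delta)$ because $\delta\le\gamma P$.
\end{proof}

\begin{theorem}\label{thm:max}
In every PFFB with at least $m\ge2$ machines per stage, the Deadline algorithm is $(\varphi+\frac1{\varphi m})$-competitive for maximum flow time.
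\end{theorem}
\begin{proof}
The stated ratio equals $1+\gamma$. We have $F^*\ge P$ and, by Theorem~\ref{thm:known}, $F^*\ge c^*_{sj}-r_j$ for all $j$.

If $S_\kappa$ is not dominant, Lemmas~\ref{lem:clock} and~\ref{lem:once} give $C_j\le c^*_{sj}+P/m+p_\kappa\le c^*_{sj}+\gamma P$. If it is dominant, use Lemma~\ref{lem:small} when $F^*\le P+\delta$ and Lemma~\ref{lem:large} otherwise. In each case $F_{\max}\le(1+\gamma)F^*$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined the deterministic competitive ratios for total flow time and total weighted flow time in a PFFB, for every number of machines and stages. Neither depends on the number of stages, and both are attained without any communication between stages. Parallel machines affect the three flow time objectives differently. As $m$ grows, the best deterministic ratio tends to $1$ for total flow time, to $3/2$ for total weighted flow time, and to $\varphi$ for maximum flow time.

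Some questions remain. For maximum flow time with several stages, we do not know whether $\varphi$ can be attained for a fixed $m$, and we have no improvement for $m=1$. For total completion time, and for randomized algorithms, we have found the order $1/\sqrt m$ of the excess over $1$ but not its leading constant. Finally, the lower bound for total flow time uses large batch capacities. The exact ratio as a function of both $m$ and the largest capacity would be useful for lines with small machines.

\end{document}
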